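\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,tcolorbox}
\usepackage[margin=1in]{geometry}
\newtheorem{problem}{Problem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\mc}{\mathcal}
\newcommand{\E}{\mathbb E}
\newcommand{\N}{\mathsf N}
\newcommand{\Cv}{\mathsf C}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\law}{\mathrm{law}}
\title{\bf The Optimal Trade-off Between Memory and Robustness\\ in Q-Learning under Corrupted Rewards}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Q-learning needs only one table of numbers, but its corruption-robust variants store past rewards as well. We determine how much memory robustness requires in the synchronous model of Maity and Mitra, where an adversary rewrites the rewards in an $\varepsilon$-fraction of the iterations. For fixed $\varepsilon$ and up to logarithmic factors, the smallest corruption error achievable with $m$ bits is
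\[
\frac{\sigma}{1-\gamma}\Big(\rho(P)+\frac{\Cv(P)}{m^{1/4}}\Big).
\]
Here $\sigma^2$ bounds the reward variance, $\rho(P)$ is the largest $\ell_2$ norm of an occupancy measure of the transition kernel $P$, and $\Cv(P)$ is its coverability in $L^{4/3}$. A deterministic algorithm, with its memory allocated according to $P$, attains this error for every kernel and for heavy-tailed rewards. The lower bound holds separately for every kernel whose actions come in pairs with equal dynamics. It applies to all deterministic learners, and to all randomized learners whose memory the adversary can read. Allocating memory uniformly needs no knowledge of $P$. It lowers the corruption error from $H=1/(1-\gamma)$ to $H^{3/4}$ with the memory of a Q-table, whenever states are revisited a bounded number of times. On well-mixing kernels, the best possible robustness requires about $S^2A$ bits, the size of a full model.
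\end{abstract}

\section{Introduction}
A reinforcement learning (RL) agent learns to act from observed rewards, and those rewards can be tampered with. Maity and Mitra \cite{MM24} studied synchronous Q-learning against an omniscient adversary who may replace all rewards in an $\varepsilon$-fraction of the iterations. They showed that the standard update can be driven arbitrarily far from the optimal value function $Q^*$. They then repaired it by applying a trimmed mean to the full reward history of each state-action pair. The resulting corruption error is of order $\sqrt\varepsilon/(1-\gamma)$.

This repair sacrifices the property that distinguishes Q-learning from model-based methods. With $S$ states and $A$ actions, Q-learning stores $SA$ numbers. Indeed, the usual formal definition of a model-free algorithm is that it uses $o(S^2A)$ space \cite{Strehl,Jin}. Reducing the memory of robust Q-learning is posed as a direction for research in \cite{MM25}. We ask how far it can be reduced, and at what cost.
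\begin{tcolorbox}
\emph{Q1. Can a model-free learner be as robust as one that stores everything?}\\
\emph{Q2. For a given MDP and a given amount of memory, what is the smallest achievable error?}
\end{tcolorbox}

\textbf{Contributions.} We answer the first question negatively, and the second up to logarithmic factors for every fixed $\varepsilon\le1/80$.

$\bullet$ \textbf{A limit on all algorithms.} Theorem~\ref{thm:lower} gives a lower bound for each individual kernel with paired actions, and holds even if the learner knows the kernel. Its memory term is $\Cv(P)/m^{1/4}$. Running for $T$ iterations reduces this term by at most a factor $(\log T)^{1/4}$.

$\bullet$ \textbf{A matching algorithm.} Theorem~\ref{thm:upper} attains the bound for all kernels, assuming only finite reward variance. The algorithm devotes its memory to one small group of state-action pairs at a time. It combines the groups in a way that survives an adversary who spends its whole budget on a few of them.

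$\bullet$ \textbf{Model-free learning is strictly less robust.} Corollary~\ref{cor} gives the minimax error when the kernel is unknown. Let $H=1/(1-\gamma)$, and consider MDPs in which no policy has more than $O(1)$ discounted visits to any state. The corruption error in \cite{MM24} scales as $H$. With the memory of a Q-table the optimal scaling is $H^{3/4}$, and with unlimited memory it is $H^{1/2}$. On well-mixing MDPs, matching an unrestricted learner requires about $S^2A$ bits.

\textbf{Related Work.} The results of \cite{MM24} have been extended to asynchronous sampling \cite{MM25} and to corrupted states \cite{MM26}. These papers estimate each reward separately. The best reward-corruption term among them is $\sigma\sqrt\varepsilon/(1-\gamma)$ \cite{MM26}, which is optimal in the worst case over all MDPs. They do not give lower bounds in terms of memory. The term $\rho(P)$ in our bound is what high-dimensional robust mean estimation \cite{DKK} yields with unlimited memory; our contribution is the second term. Coverability was introduced in $L^\infty$ form in \cite{Xie} to study exploration, and weaker forms appear in \cite{AFK}.

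Diakonikolas, Kane, Pensia and Pittas \cite{DKPP} estimate a mean robustly in nearly linear memory. Their algorithm is randomized, and needs either i.i.d.\ contamination or several passes. Memory-sample trade-offs for robust Gaussian mean testing appear in \cite{MST}; they weaken polynomially as the sample grows. An adversary who reads the algorithm's memory is called white-box \cite{Ajtai}.

Our lower bound runs the learner on a fixed pool of samples. The idea that a small-space algorithm cannot learn much about such a pool was used in \cite{KMNS} to separate adaptive from oblivious streaming. Outliers that cancel the mean of the inliers are standard in robust statistics \cite{DKS,CHL}. Our algorithm uses median-of-means estimation in a general norm \cite{LM}, hashing followed by medians as in CountSketch \cite{CCF}, and phased Q-learning \cite{KS}.

\section{Background and Problem Formulation}
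\textbf{MDP Model.} Let $(\mc S,\mc A,P,R,\gamma)$ be a discounted MDP with $S$ states and $A$ actions. Write $d=SA$ and $H=1/(1-\gamma)$. Policies are stationary and deterministic, and $V^\pi,V^*,Q^*$ have their usual meanings. The occupancy measure of a policy $\pi$ started at $s$ is the probability vector
\[
\lambda^\pi_s(x)=(1-\gamma)\sum_{t\ge0}\gamma^t\,\Pr\big((s_t,a_t)=x\mid s_0=s\big),\qquad x\in\mc S\times\mc A .
\]
Thus $V^\pi(s)=H\langle\lambda^\pi_s,R\rangle$. Let $\mc O$ be the finite set of all these vectors. For a positive probability vector $\mu$ on $\mc S\times\mc A$, define
\[
\rho(P)=\max_{\lambda\in\mc O}\|\lambda\|_2,\qquad
\Cv_\mu(P)=\max_{\lambda\in\mc O}\Big\|\frac\lambda\mu\Big\|_{L^{4/3}(\mu)},\qquad
\Cv(P)=\inf_\mu\Cv_\mu(P).
\]

We call $P$ \emph{paired} if $\mc A=\mc A_0\times\{\pm1\}$ and the sign does not affect the transitions. The sign may affect the reward. Pairing does not restrict the dynamics: any kernel becomes paired when its actions are duplicated.

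\textbf{Synchronous Sampling.} Each iteration $t=1,\dots,T$ produces, for every pair $x$, a next state drawn from $P(\cdot|x)$ and a reward $r_t(x)$ drawn from a fixed law. All these draws are independent. The reward has mean $R(x)$ and variance at most $\sigma^2$. We assume $\max\{\|R\|_\infty,\sigma\}\le\bar r$. The learner knows $\bar r$, $\sigma$ and $\varepsilon$.

\textbf{Learners with Bounded Memory.} An \emph{$m$-bit learner} has a state $z_t\in\{0,1\}^m$, with $z_0$ fixed. It computes $z_t$ from $z_{t-1}$, the observations of iteration $t$, and fresh random coins. Its outputs $\hat Q$ and $\hat\pi$ are functions of $z_T$. The update rules are arbitrary and may depend on $t$. Only storage between iterations is charged. We always assume $m\ge d$.

\textbf{Reward Attack Model.} The learner observes a reward vector $y_t$ in place of $r_t$. As in \cite{MM24}, the adversary must respect the budget
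\begin{equation}\label{eq:budget}
\#\{u\le t:\ y_u\ne r_u\}\le\varepsilon t\qquad\text{for every }t\le T .
\end{equation}
When choosing $y_t$ it knows the MDP, the data up to iteration $t$, and $z_{t-1}$. It does not know future data or coins. For a deterministic learner, such as that of \cite{MM24}, it can compute $z_{t-1}$ from the observations. For a randomized learner, access to $z_{t-1}$ is an additional assumption.

\begin{tcolorbox}
\begin{problem}
Given $P$ and $m$, find the smallest errors $\|\hat Q-Q^*\|_\infty$ and $\|V^*-V^{\hat\pi}\|_\infty$ that an $m$-bit learner can guarantee for all reward laws and all attacks satisfying \eqref{eq:budget}.
\end{problem}
\end{tcolorbox}

The symbol $c$ denotes a positive absolute constant that may change between uses. The notation $\tilde O,\tilde\Theta$ hides powers of $\log(dTH\bar r/(\sigma\varepsilon\delta))$, where $\delta$ is the failure probability. We set $\ell=\log_2(4T)$.

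We use Talagrand's inequality \cite{Tal}: any law $\nu$ on $\mathbb R^k$ has a coupling $(X,X')$ with $\N(0,I)$ such that $\E\|X-X'\|_2^2\le2\,\mathrm{KL}(\nu\,\|\,\N(0,I))$.

\section{Motivation}
We first show that every learner with small memory is vulnerable. The adversary can make it behave as though all mean rewards were zero. The less predictable the location of the true rewards, the larger the rewards that can be hidden in this way. We then choose their location to suit the kernel.

\begin{tcolorbox}
\begin{theorem}[\textbf{Hiding rewards in a random subspace}]\label{thm:hide}
Let $\varepsilon\in(0,1/2)$. Let $\Pi$ be a random orthogonal projection of $\mathbb R^d$ that takes finitely many values and satisfies $\E\Pi\preceq pI$, where $p\ge1/m$. There is
\[
\tau\ge c\,\varepsilon\,(pm\ell)^{-1/4}
\]
with the following property. Draw $\Pi$, then $\Theta\sim\N(0,\Pi)$, and let the clean rewards be $\N(R,\sigma^2I)$ with $R=\sigma\tau\Theta$. For every kernel and every $m$-bit learner, there is an attack, not necessarily within budget, such that:
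\begin{enumerate}
\item[(a)] averaged over $R$, the state $z_T$ has the same law as when $R=0$ and there is no attack;
\item[(b)] $\E|\langle v,R\rangle|\le\sigma\varepsilon/600$ for every $v=v(z_T,\Pi)$ with $\|v\|_2\le1$;
\item[(c)] with probability at least $0.97$, the budget \eqref{eq:budget} holds and $\|R\|_\infty\le\sigma$.
\end{enumerate}
\end{theorem}
\end{tcolorbox}

\begin{proof}
By rescaling, take $\sigma=1$. Set
\[
n=\Big\lceil\frac{600}\varepsilon\Big\rceil,\quad
B=n\big\lceil20\sqrt{pm\ell}\big\rceil,\quad
\Lambda=\frac{pm}B,\quad
\omega^2=\frac1{2B(n-1)},\quad
\tau^2=\frac{\omega^2}{1+\omega^2}.
\]
Then $\tau=\omega\sqrt{1-\tau^2}$ and $\tau^2\le1/(Bn)$, and $\tau$ obeys the stated lower bound. We first run the learner in a simulation that reuses one pool of $B$ noise vectors. We then show that the adversary can reproduce this simulation.

\medskip\noindent\emph{Step 1: The simulation.} Draw four independent objects:
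\begin{itemize}
\item the projection $\Pi$;
\item a standard Gaussian matrix $X\in\mathbb R^{B\times d}$, the pool;
\item a vector $W\sim\N(0,I_d/2)$;
\item a uniformly random arrangement $w\in\mathbb R^B$ of $B(1-1/n)$ entries equal to $\omega$ and $B/n$ entries equal to $-(n-1)\omega$.
\end{itemize}
Let $\mc I=\{i:w_i=\omega\}$. The entries of $w$ sum to zero and $\|w\|_2^2=1/2$. By symmetry,
\[
\E ww^\top=\frac{I-\mathbf 1\mathbf 1^\top/B}{2(B-1)}.
\]
Put $\Theta=\Pi(X^\top w+W)$. Given $\Pi$, it has law $\N(0,\Pi)$.

The learner's inputs will be generated from $X$ and fresh randomness, without using $(\Pi,W,w)$. Suppose $z=z_{t-1}$ has been generated. Its mutual information with $X$ is at most $m\ln2$. Apply Talagrand's inequality to $\law(X|z)$ for each value of $z$. This lets us draw, given $(X,z)$, a matrix $X'$ such that
\[
X'\text{ is standard Gaussian and independent of }z,\qquad \E\|X-X'\|_F^2\le2m\ln2 .
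\]
Draw a fresh $\xi\sim\N(0,I_d)$, and form from the rows of $X'$ the vectors
\[
Y_i=\sqrt{1-\tau^2}\,X_i'+\tau\xi,\qquad i=1,\dots,B.
\]
Feed the learner $y_t=Y_i$ for a fresh uniform index $i$, together with fresh next states.

The vector $y_t$ is standard Gaussian and independent of $z_{t-1}$. By induction, $z_t$ has the law it would have with $R=0$ and no attack. So (a) holds in the simulation.

Next let $\Theta'=\Pi(X'^\top w+W)$. Since $\Pi$, $w$ and $(X,X')$ are independent,
\begin{equation}\label{eq:leak}
\E\|\Theta-\Theta'\|_2^2=\E\|\Pi(X-X')^\top w\|_2^2\le\frac{p\cdot2m\ln2}{2(B-1)}\le\Lambda .
\end{equation}
Given $(z,\Pi)$, the vector $\Theta'$ has law $\N(0,\Pi)$. Performing this construction once more with $z=z_T$ gives
\[
\E|\langle v,\tau\Theta\rangle|\le\tau(1+\sqrt\Lambda)\le1/n,
\]
because $\tau^2\le1/(20n^2)$ and $\tau^2\Lambda\le1/(400n^3)$. So (b) holds in the simulation.

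\medskip\noindent\emph{Step 2: Each input is close to a clean reward.} Define
\[
q_t=\law(y_t\mid z_{t-1},\Pi,\Theta),\qquad c_t=\TV\big(q_t,\N(\tau\Theta,I)\big).
\]
We claim that there is a nonnegative function $e_t$ of $(z_{t-1},\Pi,\Theta)$ with
\begin{equation}\label{eq:cost}
c_t\le\frac1n+e_t,\qquad \E e_t^2\le\frac1{200\,n^2\ell}.
\end{equation}

Let $U=(z,w,\Pi,X,X',\xi)$. Given $U$, both $\Theta$ and $\Theta'$ are Gaussian on the range of $\Pi$ with covariance $\Pi/2$. Their means differ by $\Theta-\Theta'$. Hence \eqref{eq:leak} gives
\begin{equation}\label{eq:kl}
\mathrm{KL}\big(\law(U,\Theta)\,\|\,\law(U,\Theta')\big)\le\Lambda .
\end{equation}
Let $\xi^\perp=(I-\Pi)\xi$ and $\mc G=(z,w,\Pi,\xi^\perp)$. Given $\mc G$ and $\Theta'=\theta$, the vectors $(Y_i)_{i\in\mc I}$ are independent, with common law
\[
\nu_\theta=\N\big(\tau\theta+\tau\xi^\perp,\,(1-\tau^2)I\big).
\]
To check this, use an orthonormal basis adapted to $\Pi$. The claim is immediate for a coordinate in the kernel of $\Pi$. For a coordinate $j$ in its range, Gaussian conditioning gives $(X'_{ij})_{i\in\mc I}$ mean $\omega\theta_j\mathbf 1$ and covariance $I-\omega^2\mathbf 1\mathbf 1^\top$. Therefore $(Y_{ij})_{i\in\mc I}$ has mean $\tau\theta_j\mathbf 1$ and covariance
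\[
(1-\tau^2)(I-\omega^2\mathbf 1\mathbf 1^\top)+\tau^2\mathbf 1\mathbf 1^\top=(1-\tau^2)I .
\]

Put $\Delta_i=\TV(\law(Y_i\mid\mc G,\Theta),\nu_\Theta)$. Relative entropy with respect to a product measure is at least the sum of the relative entropies of the marginals. Combining this with \eqref{eq:kl}, data processing, the chain rule and Pinsker's inequality yields
\[
\E\sum_{i\in\mc I}\Delta_i^2\le\Lambda/2 .
\]
Since $\xi$ is independent of $(z,\Pi,\Theta)$, averaging $\nu_\Theta$ over $\xi^\perp$ gives $\N(\tau\Theta,I-\tau^2\Pi)$. Let $\Delta_0$ be the total variation distance from this law to $\N(\tau\Theta,I)$. Pinsker's inequality gives $\Delta_0^2\le\tau^4\operatorname{tr}(\Pi)/4$, and $\E\operatorname{tr}\Pi\le pd\le pm$.

The uniform index misses $\mc I$ with probability $1/n$. By convexity of total variation, $c_t\le1/n+e_t$ with
\[
e_t=\Delta_0+\E\Big[\frac1B\sum_{i\in\mc I}\Delta_i\ \Big|\ z,\Pi,\Theta\Big].
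\]
By Jensen's inequality, $\E e_t^2\le pm\tau^4/2+\Lambda/B\le2pm/B^2$. This proves \eqref{eq:cost}.

\medskip\noindent\emph{Step 3: The attack.} In the real process the adversary knows $(z_{t-1},\Pi,\Theta)$ and receives a fresh $r_t\sim\N(\tau\Theta,I)$. It draws $y_t$ from a maximal coupling of this law with $q_t$. Given the past, $y_t$ then has law $q_t$ and differs from $r_t$ with probability $c_t$.

By induction on $t$, the triple $(z_t,\Pi,\Theta)$ has the same law as in the simulation. Statements (a), (b) and \eqref{eq:cost} involve only these triples, so they hold in the real process.

\medskip\noindent\emph{Step 4: The budget.} There are at most $\ell$ integers $j$ with $0\le j\le\lceil\log_2T\rceil$. By \eqref{eq:cost} and Markov's inequality, with probability at least $0.99$ all of them satisfy
\[
\sum_{u\le\min(2^j,T)}e_u^2\le2^{j-1}/n^2 .
\]
Given $t\le T$, choose $2^j\in[t,2t)$. On this event the Cauchy--Schwarz inequality gives
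\begin{equation}\label{eq:comp}
\sum_{u\le t}c_u\le2t/n\qquad\text{for all }t\le T.
\end{equation}
Let $N_t$ count the corruptions up to time $t$, and let $a=\varepsilon n/2\ge300$. The process
\[
a^{N_t}\exp\Big(-(a-1)\sum_{u\le t}c_u\Big)
\]
is a nonnegative supermartingale started at $1$. If \eqref{eq:comp} holds and $N_t>\varepsilon t$, its value is at least $(a/e)^{N_t}\ge100$. By Ville's maximal inequality, this happens for some $t$ with probability at most $0.01$.

Finally, $\Pr(\|R\|_\infty>1)\le\E\|\tau\Theta\|_4^4\le3\tau^4pd\le0.01$. This proves (c).
\end{proof}

To apply Theorem~\ref{thm:hide}, we need a random set of pairs that rarely contains any given pair, but on which some policy always spends much of its time. Coverability measures how well this can be done.

\begin{lemma}[\textbf{A place to hide rewards}]\label{lem:dual}
For every kernel there are $p\in[1/d,1]$ and a random set $J\subseteq\mc S\times\mc A$ such that $\Pr(x\in J)\le p$ for all $x$ and, almost surely,
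\[
\max_{\lambda\in\mc O}\lambda(J)\ge\frac{c\,\Cv(P)\,p^{1/4}}{\log(2d)} .
\]
\end{lemma}
\begin{proof}
Let $p$ range over the powers of two in $[1/d,1]$. Let $\beta(p)$ be the largest $\beta$ for which some random set with inclusion probabilities at most $p$ satisfies $\max_\lambda\lambda(J)\ge\beta$ almost surely. Put $\Gamma=\max_p\beta(p)p^{-1/4}$, so that $\Gamma\ge\beta(1)=1$. We must show $\Cv(P)=O(\Gamma\log(2d))$.

Fix $p$ and consider the sets $J$ with $\max_\lambda\lambda(J)>\Gamma p^{1/4}$. No distribution on these sets has all inclusion probabilities at most $p$. By the minimax theorem, some probability vector $\mu_p$ gives each of them mass greater than $p$. Let $\mu$ be the average of all the $\mu_p$ and the uniform distribution, and let $k=O(\log(2d))$ be the number of terms in this average. We claim that
\begin{equation}\label{eq:weak}
\lambda(J)\le\Gamma\,(2k\mu(J))^{1/4}\qquad\text{for all }\lambda\in\mc O\text{ and all }J.
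\end{equation}
This is trivial if $J$ is empty or $k\mu(J)>1$. Otherwise $k\mu(J)\in[1/d,1]$, and we can choose $p$ with $p/2<k\mu(J)\le p$. Then $\mu_p(J)\le p$, so $\lambda(J)\le\Gamma p^{1/4}$, which gives \eqref{eq:weak}.

Let $f=\lambda/\mu$, so $f\le kd$. Applying \eqref{eq:weak} to $J=\{f>u\}$, and using $\lambda(J)\ge u\mu(J)$, gives $\mu(f>u)\le(2k)^{1/3}(\Gamma/u)^{4/3}$. Integrating over $u\in[1,kd]$,
\[
\E_\mu f^{4/3}\le1+\tfrac43(2k)^{1/3}\Gamma^{4/3}\ln(kd).
\]
Raising this to the power $3/4$ proves the lemma.
\end{proof}

\begin{tcolorbox}
\begin{theorem}[\textbf{Lower bound for every paired kernel}]\label{thm:lower}
Let $P$ be paired, and let $\varepsilon\in(0,1/2)$ and $T\ge1$. For every $m$-bit learner, even one designed for $P$, there are Gaussian rewards with $\|R\|_\infty\le\sigma$ and an attack satisfying \eqref{eq:budget} such that, with probability at least $2/5$,
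\[
\|\hat Q-Q^*\|_\infty\ge\frac{c\,\sigma\varepsilon}{1-\gamma}\Big(\rho(P)+\frac{\Cv(P)}{\log(2d)\,(m\ell)^{1/4}}\Big).
\]
The same statement holds for $\|V^*-V^{\hat\pi}\|_\infty$.
\end{theorem}
\end{tcolorbox}

\begin{proof}
Write state-action pairs as $(x,b)$ with $x\in\mc S\times\mc A_0$ and $b=\pm1$. For $\lambda\in\mc O$ let $\bar\lambda(x)=\lambda(x,1)+\lambda(x,-1)$. Changing the signs that a policy plays leaves $\bar\lambda$ unchanged. Also $\|\bar\lambda\|_2=\|\lambda\|_2$, since policies are deterministic.

We use random rewards, and attacks that respect the budget with high probability. Such an attack is made admissible by abandoning it just before its first violation. Averaging then yields a fixed reward vector.

For $\hat Q$ we use the following comparison. Suppose $z_T$ has the law it has with $R=0$ and no attack. Suppose also that, with probability at least $0.95$, the budget holds, $\|R\|_\infty\le\sigma$, and $\|V^*\|_\infty\ge Hg$. If $\Pr(\|\hat Q\|_\infty\ge Hg/2)\ge2/5$, the learner errs by $Hg/2$ with that probability when $R=0$. Otherwise it errs by $Hg/2$ under the admissible attack, with probability at least $0.6-0.05$.

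\medskip\noindent\emph{The first term.} Choose $\lambda=\lambda^\pi_s$ with $\|\lambda\|_2=\rho=\rho(P)$. With $n$ as in the proof of Theorem~\ref{thm:hide} and a uniform random sign $\eta$, set
\[
R(x,b)=\eta\,b\,\sigma\bar\lambda(x)/(n\rho).
\]
The laws $\N(R,\sigma^2I)$ and $\N(0,\sigma^2I)$ are within total variation $1/n$. The adversary maximally couples them at each iteration. Then \eqref{eq:comp} holds, and the supermartingale in Step 4 shows that the budget is respected with probability at least $0.99$.

Playing $\pi$ with sign $\eta$ shows that $V^*(s)\ge H\sigma\rho/n$, so the comparison applies with $g=\sigma\rho/n$. Moreover $\hat\pi$ is independent of $\eta$, and $V^{\hat\pi}(s)$ is odd in $\eta$. Hence $V^{\hat\pi}(s)\le0$ with probability at least $1/2$. This gives the lower bound $cH\sigma\varepsilon\rho$ for both errors.

\medskip\noindent\emph{The second term.} Take $p$ and $J$ from Lemma~\ref{lem:dual}, and let $\beta$ be the lower bound given there. Let $\bar J$ be the set obtained from $J$ by forgetting signs. Let $\Pi$ project onto the vectors that are supported on $\bar J\times\{\pm1\}$ and odd in $b$. Then $\E\Pi\preceq2pI$, so Theorem~\ref{thm:hide} applies with $2p$ in place of $p$. The mean rewards are
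\[
R(x,b)=\sigma\tau\,b\,\theta_x\,\mathbf 1\{x\in\bar J\}/\sqrt2,
\]
where the $\theta_x$ are independent standard Gaussians.

Choose $\lambda=\lambda^\pi_s$ as a function of $\Pi$ so that $\bar\lambda(\bar J)\ge\beta$. We have $\Pr(|\theta_x|<0.01)\le0.008$. By Markov's inequality, with probability at least $0.98$, at least half of the $\bar\lambda$-mass of $\bar J$ has $|\theta_x|\ge0.01$. Playing $\pi$ with the signs of the $\theta_x$ then gives
\[
V^*(s)\ge Hg,\qquad g:=\frac{\sigma\tau\beta}{300}\ge\frac{c\,\sigma\varepsilon\,\Cv(P)}{\log(2d)\,(m\ell)^{1/4}} .
\]
By parts (a) and (c) of Theorem~\ref{thm:hide}, the comparison applies to $\hat Q$.

For $\hat\pi$ we may assume $g\ge\sigma\varepsilon\rho$, since otherwise the first term already gives the bound. Part (b), with $v=\lambda_s^{\hat\pi}/\rho$, yields $\E|V^{\hat\pi}(s)|\le H\sigma\varepsilon\rho/600$. Thus $V^{\hat\pi}(s)\le Hg/2$ except with probability $1/300$. Hence, with probability at least $0.9$, the event in (c) holds and $V^*(s)-V^{\hat\pi}(s)\ge Hg/2$.

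The larger of the two terms is at least half their sum, which completes the proof.
\end{proof}

\section{Time-Shared Robust Q-Learning Algorithm}
An estimator that treats each pair separately can be biased at all pairs at once, and these biases add up along a trajectory. Examining many pairs jointly prevents this, but requires storing whole reward vectors. Our algorithm examines small groups jointly, one group at a time.

For a vector $e$, let $\|e\|_{[k]}$ be the largest $\ell_2$ norm of at most $k$ of its coordinates. Set
\[
\upsilon=\sqrt{\varepsilon/d},\qquad h=\lfloor1/(80\varepsilon)\rfloor,\qquad \phi=310\,\sigma\sqrt\varepsilon .
\]
To \emph{quantize} a number means to clip it to $[-\bar r-\sigma/\upsilon,\ \bar r+\sigma/\upsilon]$ and round it toward zero to a multiple of $\sigma\upsilon$. All observed rewards are quantized on arrival.

\medskip
$\bullet$ \textbf{Estimating one group.} The routine $\texttt{MOM}(G,k)$ is a median-of-means estimator \cite{LM} for a set $G$ of pairs. It uses a \emph{window} of $Mh$ consecutive iterations, where
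\[
M=\big\lceil32\big(k\ln(5d)+\ln(1/\delta_1)\big)\big\rceil .
\]
Here $\delta_1$ is $\delta/2$ divided by the total number of calls to \texttt{MOM}. The routine splits the window into $M$ batches of length $h$ and stores the batch means $Z_1,\dots,Z_M\in\mathbb R^G$.

Let $\mc V$ be the union, over all supports of size $\min(k,|G|)$ in $G$, of a $\frac12$-net of the unit sphere on that support. We can take $|\mc V|\le(5d)^k$, and then $\|e\|_{[k]}\le2\max_{v\in\mc V}|\langle v,e\rangle|$. The routine returns a quantized minimizer over $u\in\mathbb R^G$ of
\[
\max_{v\in\mc V}\big|\langle v,u\rangle-\operatorname{median}_j\langle v,Z_j\rangle\big| .
\]

$\bullet$ \textbf{Sharing memory over time.} If each pair belonged to only one group, the adversary could save its budget and overwhelm that group's window. We therefore use $D$ different partitions, where $D$ is the least odd integer that is at least $40\ln(2d)$. They are provided by Lemma~\ref{lem:hash} below. They are fixed in advance, and the adversary may know them.

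\begin{tcolorbox}
\textbf{Algorithm 1.} \emph{Input:} a memory parameter $m\ge d$ and a positive probability vector $\mu$.
\begin{enumerate}
\item Put all pairs with $\mu(x)\le1/d$ into one class. Sort the others into classes by the value of $\lfloor\log_2(1/\mu(x))\rfloor$.
\item Compute a pilot estimate $R^0=\texttt{MOM}(\mc S\times\mc A,1)$, starting at iteration $1$.
\item For each class $\mc X$ and each power of two $K\le|\mc X|$, run the following thread. All threads run in parallel and start at iteration $1$.
\begin{enumerate}
\item Set $L=L_{\mc X,K}=\lceil\sqrt{K|\mc X|/m}\,\rceil$ and $k=\lceil K/L\rceil$. Take $D$ partitions of $\mc X$ into $L$ groups each.
\item Run $\texttt{MOM}(G,k)$ on the $DL$ groups $G$, in consecutive windows.
\item For $x\in\mc X$, let $R^{\mc X,K}(x)$ be the median of its $D$ estimates, clipped to the interval $[R^0(x)-\phi,R^0(x)+\phi]$.
\end{enumerate}
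\item Choose a quantized $\hat R$ with $\|\hat R\|_\infty\le\bar r$ such that every thread satisfies
\[
\|\hat R|_{\mc X}-R^{\mc X,K}\|_{[K]}\le11\phi\sqrt{L_{\mc X,K}}.
\]
If there is none, set $\hat R=0$.
\item Split the last $T/2$ iterations into $\lceil H\ln T\rceil$ equal phases, discarding any remainder. Start from $Q=0$. After each phase, simultaneously replace every $Q(x)$ by $\hat R(x)$ plus $\gamma$ times the average of $\max_aQ(s',a)$ over that phase's next states $s'$ for $x$. Round toward zero to a multiple of $\bar r/T$.
\item Output the final table $\hat Q$ and its greedy policy $\hat\pi$.
\end{enumerate}
\end{tcolorbox}

\begin{tcolorbox}
\begin{theorem}[\textbf{Upper bound for every kernel}]\label{thm:upper}
Let $\varepsilon\in(0,1/80]$ and $\delta\in(0,1)$. There is $T_0=\tilde O(d/\varepsilon+H)$ such that the following holds for $T\ge T_0$. Algorithm 1 is deterministic and uses $\tilde O(m)$ bits. For every MDP and every attack satisfying \eqref{eq:budget}, with probability at least $1-\delta$,
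\[
\|\hat Q-Q^*\|_\infty\le
\underbrace{\tilde O\Big(\frac{\bar r}{(1-\gamma)^{5/2}\sqrt T}\Big)}_{E_1}
+\underbrace{O\Big(\frac{\sigma\sqrt\varepsilon\,\log(2d)}{1-\gamma}\Big(\rho(P)+\frac{\Cv_\mu(P)}{m^{1/4}}\Big)\Big)}_{E_2},
\]
and $\|V^*-V^{\hat\pi}\|_\infty\le2HE_1+E_2$.
\end{theorem}
\end{tcolorbox}

The proof is in Section~\ref{sec:proof}.

\textbf{Discussion.} The sampling term $E_1$ matches that of \cite{MM24}, and falls below $E_2$ after polynomially many iterations. Fix $\varepsilon$ and choose $\mu$ with $\Cv_\mu(P)\le2\Cv(P)$. For such $T$, and for memory at least a polylogarithmic multiple of $d$, Theorems~\ref{thm:lower} and~\ref{thm:upper} solve Problem 1 on every paired kernel. Both optimal errors are
\begin{equation}\label{eq:law}
\tilde\Theta\Big(\frac\sigma{1-\gamma}\Big(\rho(P)+\frac{\Cv(P)}{m^{1/4}}\Big)\Big).
\end{equation}
In particular, up to logarithmic factors, the memory needed to match an unrestricted learner is
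\[
\max\big\{SA,\ (\Cv(P)/\rho(P))^4\big\}.
\]

\begin{remark}
The lower bound needs some condition that gives the learner decisions to make. Suppose there is only one action and $P$ is known. Then $Q^*$ consists of $S$ fixed linear functionals of $R$. A scalar median-of-means estimator for each has error $O(H\sigma\sqrt\varepsilon\rho(P))$, and together they use $\tilde O(S)$ bits.
\end{remark}

\section{Proof of Theorem~\ref{thm:upper}}\label{sec:proof}
We bound the error of one window, then of one thread, and then of $\hat R$. The last step passes from rewards to values.

\medskip\noindent$\bullet$ \textbf{Bounding the error in one window.} Call a window \emph{good} if at most a $10\varepsilon$-fraction of its iterations are corrupted, and \emph{bad} otherwise.

\begin{lemma}[\textbf{Good windows}]\label{lem:mom}
With probability at least $1-\delta/2$, every call $\texttt{MOM}(G,k)$ with a good window returns a vector within $\phi$ of $R|_G$ in $\|\cdot\|_{[k]}$.
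\end{lemma}
\begin{proof}
Quantized clean rewards remain independent. Clipping does not increase the variance, and moves the mean by at most $\E(|r(x)-R(x)|-\sigma/\upsilon)_+\le\sigma\upsilon$. Rounding moves each value by at most $\sigma\upsilon$. So the quantized reward vector has covariance at most $4\sigma^2I$, and its mean $R'$ satisfies $\|R'-R\|_2\le2\sigma\sqrt\varepsilon$.

Fix $v\in\mc V$, and consider the batch means of the clean rewards. By Chebyshev's inequality, each violates
\[
|\langle v,Z_j-R'|_G\rangle|\le6\sigma/\sqrt h
\]
with probability at most $1/8$. By Hoeffding's inequality, more than $M/4$ of them do so with probability at most $e^{-M/32}$. Take a union bound over $\mc V$ and over all calls. The resulting event has probability at least $1-\delta/2$ and depends only on the clean rewards.

In a good window the adversary touches at most $10\varepsilon Mh\le M/8$ batches. More than half of the observed batch means therefore satisfy the displayed inequality, and so does their median. Any minimizer $u$ thus has
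\[
\|u-R'|_G\|_{[k]}\le24\sigma/\sqrt h\le304\,\sigma\sqrt\varepsilon,
\]
where we used $h\ge1/(160\varepsilon)$. Replacing $R'$ by $R$ and quantizing $u$ adds at most $3\sigma\sqrt\varepsilon$.
\end{proof}

We work on this event from now on. The pilot window starts at iteration $1$, so it is good by \eqref{eq:budget}. Hence $\|R^0-R\|_\infty\le\phi$.

\medskip\noindent$\bullet$ \textbf{Bounding the effect of bad windows.}

\begin{lemma}[\textbf{Partitions}]\label{lem:hash}
For $L\le|\mc X|\le d$, there are $D$ partitions of $\mc X$ into $L$ labeled, possibly empty, groups such that:
\begin{enumerate}
\item[(i)] each group has at most $6|\mc X|/L+\log_2(4DL)$ elements;
\item[(ii)] for every collection $\mc B$ of at most $DL/10$ groups, fewer than $20L$ elements lie in $D/3$ or more groups of $\mc B$.
\end{enumerate}
\end{lemma}
\begin{proof}
In each partition, assign each element to an independent uniform group. A binomial variable is at least $g$ with probability at most $2^{-g}$ whenever $g$ is at least six times its mean. So (i) fails with probability at most $1/4$.

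Fix $\mc B$. The number of its groups that contain a given element is a sum of $D$ independent indicators, with mean at most $D/10$. By Hoeffding's inequality, it reaches $D/3$ with probability at most $e^{-D/10}$. These events are independent across elements. So (ii) fails with probability at most
\[
2^{DL}\,d^{20L}\,e^{-2DL}\le e^{-0.8DL}<1/2. \qedhere
\]
\end{proof}

\begin{lemma}[\textbf{One thread}]\label{lem:thread}
Every thread satisfies $\|R^{\mc X,K}-R|_{\mc X}\|_{[K]}\le10\phi\sqrt{L_{\mc X,K}}$.
\end{lemma}
\begin{proof}
The thread's $DL$ windows have equal length and fill an initial segment of time. By \eqref{eq:budget}, at most $DL/10$ of them are bad. Call a pair \emph{spoiled} if at least $D/3$ of its windows are bad. By Lemma~\ref{lem:hash}, fewer than $20L$ pairs are spoiled.

The clipping interval in step 3(c) contains $R(x)$. Clipping therefore never increases the error, and it leaves every pair with error at most $2\phi$. The spoiled pairs contribute at most $80L\phi^2$ to the squared error.

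Let $e^G$ be the error vector of the call on group $G$, and let $x$ be unspoiled. At least $D/2$ of its estimates are as far from $R(x)$ as their median is. At least $D/6$ of those come from good windows. Hence
\[
|R^{\mc X,K}(x)-R(x)|^2\le\frac6D\sum_{\text{good }G\ni x}e^G(x)^2 .
\]
Fix $J\subseteq\mc X$ with $|J|\le K$. For a good group $G$, split $J\cap G$ into pieces of size at most $k$. Lemma~\ref{lem:mom} gives
\[
\sum_{x\in J\cap G}e^G(x)^2\le\phi^2\big(1+|J\cap G|/k\big).
\]
Summed over one partition, the right side is at most $\phi^2(L+K/k)\le2L\phi^2$. The unspoiled pairs of $J$ therefore contribute at most $12L\phi^2$. The total is at most $92L\phi^2$.
\end{proof}

\noindent$\bullet$ \textbf{Combining the threads.} The next lemma shows where the exponent $4/3$ comes from: the part of the error caused by limited memory is bounded in the dual space $L^4(\mu)$.

\begin{lemma}[\textbf{Reward error along any policy}]\label{lem:reward}
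The error $e=\hat R-R$ satisfies
\[
\max_{\lambda\in\mc O}\langle\lambda,|e|\rangle=O\Big(\phi\log(2d)\big(\rho(P)+\Cv_\mu(P)\,m^{-1/4}\big)\Big).
\]
\end{lemma}
\begin{proof}
Quantizing $R$ changes it by at most $\phi$ in $\ell_2$. By Lemma~\ref{lem:thread}, the result is feasible in step 4. The chosen $\hat R$ thus satisfies $\|e|_{\mc X}\|_{[K]}\le21\phi\sqrt{L_{\mc X,K}}$ for every thread.

Rank the pairs of a class $\mc X$ by decreasing $|e(x)|$. For the pair $x$ of rank $j$, use the power of two $K\in(j/2,j]$. Then
\[
|e(x)|\le\frac{\|e|_{\mc X}\|_{[K]}}{\sqrt K}\le
\underbrace{\frac{30\phi}{\sqrt j}}_{u(x)}+\underbrace{30\phi\Big(\frac{|\mc X|}{jm}\Big)^{1/4}}_{v(x)} .
\]
There are $O(\log(2d))$ classes, and $\mu(x)|\mc X|\le2$ for every $x\in\mc X$. Summing the harmonic series in each class gives
\[
\|u\|_2^2=O\big(\phi^2\log^2(2d)\big),\qquad
\sum_x\mu(x)v(x)^4=O\big(\phi^4\log^2(2d)/m\big).
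\]
The lemma follows from H\"older's inequality:
\[
\langle\lambda,|e|\rangle\le\|\lambda\|_2\|u\|_2+\|\lambda/\mu\|_{L^{4/3}(\mu)}\|v\|_{L^4(\mu)}. \qedhere
\]
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:upper}}]
\emph{Memory and time.} There are $O(\log^2(2d))$ threads. In each, $|\mc X|\le m$ implies $L\le K\le|\mc X|$, and hence $k\le2K/L$. A call to \texttt{MOM} in that thread stores
\[
M|G|=\tilde O(k|\mc X|/L)=\tilde O(K|\mc X|/L^2)=\tilde O(m)
\]
numbers, and this space is reused by the next call. The partitions, the finished estimates, the pilot and step 5 need $\tilde O(d)$ numbers. Each number takes $\tilde O(1)$ bits. A thread lasts $DLMh=\tilde O(K/\varepsilon)$ iterations. For a suitable $T_0$, steps 2--4 therefore finish by time $T/2$, and the phases of step 5 are nonempty.

\emph{Sampling error.} Let $Q^\circ$ be the optimal action-value function for kernel $P$ and rewards $\hat R$. All iterates in step 5 are bounded by $\bar rH$. The next states of each phase are independent of $\hat R$ and of the current table. If a phase has $n_1$ iterations, Hoeffding's inequality shows that, with probability at least $1-\delta/2$, every update is within $\tilde O(\bar rH/\sqrt{n_1})+\bar r/T$ of the exact Bellman update. That update is a $\gamma$-contraction, and $n_1$ is of order $T/(H\ln T)$. Therefore
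\[
\|\hat Q-Q^\circ\|_\infty\le2\bar rH/T+\tilde O(\bar rH^2/\sqrt{n_1})=:E_1 .
\]

\emph{Corruption error.} Put $E_2=2H\max_{\lambda\in\mc O}\langle\lambda,|e|\rangle$, which Lemma~\ref{lem:reward} bounds as required. Replacing $R$ by $\hat R$ changes every $V^\pi(s)$, and hence $V^*(s)$, by at most $E_2/2$. Also $\|e\|_\infty\le E_2/2$, since each pair has mass at least $1/H$ under some $\lambda\in\mc O$. The Bellman equation now gives $\|Q^\circ-Q^*\|_\infty\le E_2$.

Finally, the greedy policy of $\hat Q$ is $2HE_1$-optimal for $\hat R$. It is therefore $(2HE_1+E_2)$-optimal for $R$.
\end{proof}

\section{Tackling Unknown Dynamics}
Algorithm 1 needs prior information about $P$ only to choose $\mu$. For uniform $\mu$ it needs none, and the corruption term becomes
\begin{equation}\label{eq:unif}
\tilde O\Big(\frac{\sigma\sqrt\varepsilon}{1-\gamma}\max_{\lambda\in\mc O}\Big[\|\lambda\|_2+\Big(\frac{SA}m\Big)^{1/4}\|\lambda\|_{4/3}\Big]\Big).
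\end{equation}
The guarantee of \cite{MM24} corresponds to $\|\lambda\|_1=1$ in place of the bracket. So even with $m=SA$, the bound \eqref{eq:unif} is never worse up to logarithms, and it is better whenever occupancy is spread out. We now show that the uniform choice is minimax optimal.

Let $\mc P_K$ be the class of kernels with $\|\lambda\|_\infty\le2/K$ for all $\lambda\in\mc O$. In words, no policy spends more than $2/K$ of its discounted time in one state.

\begin{tcolorbox}
\begin{corollary}\label{cor}
Fix $\varepsilon\in(0,1/80]$. Let $A$ be even, and let $K\le H$ divide $S$. Suppose $m$ is at least a suitable polylogarithmic multiple of $SA$, and $T$ is at least a suitable polynomial in $SA$, $H$ and $\bar r/\sigma$. At confidence $2/3$, the minimax error of $m$-bit learners over $\mc P_K$, for both $\hat Q$ and $\hat\pi$, is
\[
\tilde\Theta\Big(\frac{\sigma H}{\sqrt K}\,\max\Big\{1,\ \Big(\frac{KSA}m\Big)^{1/4}\Big\}\Big).
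\]
It is attained by Algorithm 1 with uniform $\mu$, which does not know $K$.
\end{corollary}
\end{tcolorbox}
\begin{proof}
On $\mc P_K$ we have $\|\lambda\|_2\le(2/K)^{1/2}$ and $\|\lambda\|_{4/3}\le(2/K)^{1/4}$. The upper bound follows from \eqref{eq:unif}, with the memory parameter reduced by a polylogarithmic factor.

For the lower bound, arrange the states in $S/K$ directed cycles of length $K$, and let every action advance one step. This kernel is paired. It lies in $\mc P_K$, because $(1-\gamma)/(1-\gamma^K)\le2/K$ for $K\le H$. Each occupancy measure is supported on $K$ pairs, so $\rho(P)\ge K^{-1/2}$.

Given $\mu$, take the cycle of least $\mu$-mass, and at each of its states take the action of least mass. These pairs form a set $J$ with $\mu(J)\le K/(SA)$, and $\lambda(J)=1$ for some $\lambda\in\mc O$. H\"older's inequality gives $1\le\Cv_\mu(P)\,\mu(J)^{1/4}$. Hence $\Cv(P)\ge(SA/K)^{1/4}$, and Theorem~\ref{thm:lower} applies.
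\end{proof}

The table shows the two main cases, omitting $\sigma$, $\varepsilon$ and logarithms.
\begin{center}
\begin{tabular}{l|cc}
 & $K=H\le S$ & $K=S\le H$\\\hline
Guarantee of \cite{MM24} & $H$ & $H$\\
Optimal error with $\tilde O(SA)$ bits & $H^{3/4}$ & $HS^{-1/4}$\\
Optimal error with unlimited memory & $H^{1/2}$ & $HS^{-1/2}$\\
Bits needed to reach the latter & $HSA$ & $S^2A$
\end{tabular}
\end{center}

The last column is not special to cycles. Let $P$ be any paired kernel with $P(s'|s,a)=O(1/S)$, and let $H\ge S$. Then $\|\lambda\|_\infty=O(1/S)$ for all $\lambda\in\mc O$, so $\rho(P)=\Theta(S^{-1/2})$ and $\Cv(P)=O(A^{1/4})$. Choosing the action of least $\mu$-mass at every state, as above, gives $\Cv(P)\ge A^{1/4}$. By \eqref{eq:law}, \textbf{on every such kernel, a learner with $S^{2-\eta}A$ bits is less robust than an unrestricted learner by a factor $S^{\eta/4}$}, for $\eta\in(0,1)$ and up to logarithms.

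\section{Conclusion}
We determined how the error of Q-learning under corrupted rewards depends on the learner's memory. It decreases as the fourth root of the memory until it reaches the statistical limit, and the coefficient is the $L^{4/3}$ coverability of the kernel.

Four questions remain open. First, the upper and lower bounds scale as $\sqrt\varepsilon$ and $\varepsilon$, so we have not determined the joint rate as $\varepsilon\to0$. Second, the algorithm uses polynomially many samples, but its searches over sparse directions can take exponential time. Third, the best $\mu$ depends on $P$, and we do not know whether it can be learned from polynomially many samples within the same memory. Fourth, the lower bound does not cover randomized learners that keep part of their memory secret.

\end{document}
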